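\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\eps}{\epsilon}
\newcommand{\indi}[1]{\mathbf{1}\{#1\}}
\newcommand{\Ts}{T^\star_{\epsilon}(\mu)}
\newcommand{\Tb}{T^\star_{\epsilon,\beta}(\mu)}

\title{A Short Proof of Near-Optimal Best Arm Identification\\ under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Bernoulli bandits, the asymptotic sample complexity of fixed-confidence Best Arm Identification (BAI) under $\eps$-global Differential Privacy (DP) is known up to a factor $8$. Jourdan and Azize obtained this result from a lower bound and an analysis of their algorithm DP-TT. We give a short, self-contained proof, for the same algorithm, stopping threshold and constants. It rests on the fact that the private divergence is bounded by $\eps$ and is $\eps$-Lipschitz in its first argument. First, this shows that the deviation of a noisy mean is stochastically dominated by a Gamma variable, which gives correctness. Second, it reduces the analysis of the sampling rule to one deterministic inequality. No exploration phase and no convergence of the allocation need to be established. The proof also gives a second-order term, and a new threshold that halves the constant.
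\end{abstract}

\section{Introduction}

In Best Arm Identification (BAI) with fixed confidence, a learner samples sequentially from $K$ unknown distributions, called arms. It must name the arm with the largest mean, with error probability at most $\delta$, after as few samples as possible~\citep{garivier2016}. When the samples are the responses of patients or users, the learner's decisions can disclose them. Differential Privacy (DP)~\citep{dwork2006} limits this disclosure through a budget $\eps$.

\citet{jourdan2025} determined the price of this constraint for Bernoulli arms, up to a small constant. They showed that every private and correct algorithm needs at least $\Ts\log(1/(3\delta))$ samples on average, for a characteristic time $\Ts$. Their main theorem states that the algorithm DP-TT is private, is correct, and needs asymptotically at most $2(1+\eta)\Tb\log(1/\delta)$ samples. With the default hyperparameters $(\eta,\beta)=(1,1/2)$, this is at most $8\Ts\log(1/\delta)$. Their proof develops tail bounds for convolutions, a second family of divergences, and a regularity theory of optimal allocations. It then follows the general analysis of Top Two algorithms of \citet{jourdan2022}. We show that these tools can be dispensed with. Appendix~\ref{app:related} discusses earlier work and the origin of each ingredient.

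\medskip\noindent\textbf{Contributions.}
We prove both bounds in full. For the lower bound (Theorem~\ref{thm:lower}) and for privacy (Lemma~\ref{lem:privacy}), we only condense the original arguments. Our contributions concern the remaining, much longer, parts of the proof.

\smallskip\noindent\textbf{1. Correctness by stochastic domination.}
The scaled divergence of an empirical mean carrying $k$ Laplace variables is dominated by a sum of $k+1$ exponential variables (Lemma~\ref{lem:gamma}). The validity of the original threshold follows by a union bound (Theorem~\ref{thm:correct}).

\smallskip\noindent\textbf{2. A pathwise analysis of the sampling rule.}
On every sample path and at every round $T$, the evidence in favour of the leader is at least $T/\Tb$, minus a constant times the estimation error (Lemma~\ref{lem:path}). The proof is a counting argument. The main theorem (Theorem~\ref{thm:main}) then follows from Hoeffding's inequality.

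\smallskip\noindent\textbf{3. Two by-products.}
The upper bound comes with a remainder of order $\sqrt{\log(1/\delta)\log\log(1/\delta)}$. We also obtain a threshold that scales as $\log(1/\delta)$ rather than $2\log(1/\delta)$, which \citet[Section 4]{jourdan2025} left open. It lowers the factor $8$ to $4$.

\section{Background: Private Best Arm Identification}

\textbf{BAI under Fixed Confidence.}
An instance is a vector $\mu\in(0,1)^K$ of Bernoulli means, with $K\ge2$. At round $n$, the algorithm either pulls an arm $a_n\in[K]$ and observes a reward with law $\mathrm{Ber}(\mu_{a_n})$, or stops and recommends an arm $\tilde a$. Let $\tau$ be the stopping round, and $N_{n,a}$ the number of pulls of arm $a$ before round $n$. The algorithm is \emph{$\delta$-correct} if $\bP_\mu(\tau<\infty,\ \mu_{\tilde a}<\max_a\mu_a)\le\delta$ for every $\mu$. In the analysis, we label the arms so that arm $1$ is a best arm of $\mu$.

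\medskip\noindent\textbf{DP for BAI.}
The output of the algorithm is $(\tau,\tilde a,a_1,\dots,a_{\tau-1})$. For a possible output $o=(T+1,\tilde a,a_1,\dots,a_T)$, let $\pi(o\mid r)$ be its probability when the successive rewards are fixed to be $r=(r_1,\dots,r_T)$. The algorithm is \emph{$\eps$-global DP} if $\pi(o\mid r)\le e^\eps\pi(o\mid r')$ for all $o$ and all $r,r'$ that differ in one entry.

\medskip\noindent\textbf{Notation and Standard Facts.}
Let $\triangle_K$ be the probability simplex, $x_+=\max\{x,0\}$, and $[x]_0^1$ the projection of $x$ on $[0,1]$. The relative entropy of $\mathrm{Ber}(z)$ with respect to $\mathrm{Ber}(u)$ is $\kl(z,u)\in[0,\infty]$. It is jointly convex and lower semicontinuous on $[0,1]^2$. The law $\mathrm{Lap}(1/\eps)$ has density $\frac\eps2e^{-\eps|y|}$. The only concentration result that we import is the Chernoff--Hoeffding bound~\citep{hoeffding1963}: the average $\hat\mu$ of $m$ independent $\mathrm{Ber}(u)$ variables satisfies
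\begin{equation}\label{eq:chernoff}
\bP(\hat\mu\ge x)\le e^{-m\,\kl(x,u)}\le e^{-2m(x-u)^2}\qquad\text{for } x\in[u,1],
\end{equation}
and the same bounds hold for $\bP(\hat\mu\le x)$ when $x\in[0,u]$.

\section{Lower Bound and Transportation Costs}\label{sec:lower}

The private divergence of \citet{azize2025} is defined for $x,u\in[0,1]$ by
\[
d_\eps(x,u)=\min_{z\in[0,1]}\{\eps|x-z|+\kl(z,u)\}.
\]
Suppose that the best arm of $\mu$ is unique. Let $\Alt(\mu)$ be the set of instances in which arm $1$ is not the unique best arm. The characteristic time is given by
\[
\Ts^{-1}=\sup_{w\in\triangle_K}\ \inf_{\lambda\in\Alt(\mu)}\ \sum_{a}w_a\,d_\eps(\mu_a,\lambda_a).
\]

\begin{theorem}[{\citealp[Theorem 2]{jourdan2025}}]\label{thm:lower}
Let $\eps>0$ and $\delta\in(0,1)$. Every $\delta$-correct and $\eps$-global DP algorithm satisfies $\bE_\mu[\tau]\ge\Ts\log(1/(3\delta))$ on every instance $\mu$ with a unique best arm.
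\end{theorem}

The proof is a change of measure along a coupling (Appendix~\ref{app:lower}).

\medskip\noindent\textbf{Signed Divergences and Transportation Costs.}
For $x,u\in[0,1]$, set
\[
d^-_\eps(x,u)=\min_{z\in[0,1]}\{\eps(x-z)_++\kl(z,u)\},\qquad
d^+_\eps(x,u)=\min_{z\in[0,1]}\{\eps(z-x)_++\kl(z,u)\}.
\]
For means $x\in[0,1]^K$, weights $w\in\R_+^K$ and arms $a\ne b$, the transportation cost is
\begin{equation}\label{eq:W}
W_{a,b}(x,w)=\inf_{u\in[0,1]}\{w_a\,d^-_\eps(x_a,u)+w_b\,d^+_\eps(x_b,u)\}.
\end{equation}
By Lemmas~\ref{lem:div}(a) and~\ref{lem:cost}(c), these are the quantities used by \citet{jourdan2025}. The next three lemmas contain all that we need about them. They are proved from the definitions in Appendix~\ref{app:cost}, without closed forms.

\begin{lemma}\label{lem:div}
\emph{(a)} $d^-_\eps(x,u)=d_\eps(x,u)\indi{x>u}$ and $d^+_\eps(x,u)=d_\eps(x,u)\indi{x<u}$. Moreover, $d_\eps(x,u)=0$ if and only if $x=u$.

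\noindent\emph{(b)} $0\le d^\pm_\eps(x,u)\le\min\{\eps,\kl(x,u)\}$, and $d^\pm_\eps$ is $\eps$-Lipschitz in $x$.

\noindent\emph{(c)} As functions of $u$, $d^-_\eps$ is convex and non-increasing, and $d^+_\eps$ is convex and non-decreasing. Both are continuous on $(0,1)$.
\end{lemma}

\begin{lemma}\label{lem:cost}
\emph{(a)} The map $w\mapsto W_{a,b}(x,w)$ is non-decreasing, positively homogeneous, superadditive, and $\eps$-Lipschitz for the $\ell_1$ norm. It vanishes when $w_b=0$.

\noindent\emph{(b)} $|W_{a,b}(x,w)-W_{a,b}(x',w)|\le\eps\sum_cw_c|x_c-x'_c|$.

\noindent\emph{(c)} If $0\le\lambda_a\le\lambda_b\le1$, then $W_{a,b}(x,w)\le w_ad^-_\eps(x_a,\lambda_a)+w_bd^+_\eps(x_b,\lambda_b)$. In particular, $W_{a,b}(x,w)=0$ when $x_a\le x_b$.

\noindent\emph{(d)} If $0<x_b<x_a<1$ and $w_a>0$, then $W_{a,b}(x,w)$ is strictly increasing in $w_b$. In particular, it is positive when $w_b>0$.
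\end{lemma}

\noindent\textbf{The $\beta$-Characteristic Time.}
For $w\in\R_+^K$ and $\beta\in(0,1)$, define
\[
F(w)=\min_{a\ne1}W_{1,a}(\mu,w),\qquad \Tb^{-1}=\max\{F(w): w\in\triangle_K,\ w_1=\beta\}.
\]
By Lemma~\ref{lem:cost}(a), $F$ is non-decreasing, positively homogeneous and $\eps$-Lipschitz. Hence the maximum is attained. It is positive by Lemma~\ref{lem:cost}(d).

\begin{lemma}\label{lem:time}
For every $w\in\R_+^K$, we have $\inf_{\lambda\in\Alt(\mu)}\sum_aw_ad_\eps(\mu_a,\lambda_a)=F(w)$. The infimum does not change if it is restricted to instances in which arm $1$ is suboptimal. Consequently, $\Ts^{-1}=\max_{\triangle_K}F$ and $T^\star_{\eps,1/2}(\mu)\le2\Ts$.
\end{lemma}

\section{Generalized Likelihood Ratio Stopping Rule}\label{sec:stop}

\textbf{Mean Estimator.}
Fix $\eta>0$, and let $m_k=\lceil(1+\eta)^{k-1}\rceil$ for $k\ge1$. Let $X_{i,a}$ be the reward of the $i$-th pull of arm $a$, and let $Y_{j,a}\sim\mathrm{Lap}(1/\eps)$. All these variables are independent, and we regard them as drawn in advance. The estimate of $\mu_a$ in phase $k$ is
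\[
\theta_{k,a}=\bigg[\frac1{m_k}\Big(\sum_{i\le m_k}X_{i,a}+\sum_{j\le k}Y_{j,a}\Big)\bigg]_0^1 .
\]
Each arm is pulled once in the first $K$ rounds. At round $n>K$, arm $a$ is in phase $k_{n,a}=\max\{k:m_k\le N_{n,a}\}$, and the algorithm sees $\tilde\mu_{n,a}=\theta_{k_{n,a},a}$ and $\tilde N_{n,a}=m_{k_{n,a}}$. This is the Geometric Private Estimator (GPE) of \citet{jourdan2025}.\footnote{Their rules use the noisy mean only after clipping, so we clip in the definition. As in their analysis, phase $k$ starts at exactly $m_k$ pulls. For small $\eta$, several consecutive $m_k$ may coincide.} With $k_\eta(x)=1+\log_{1+\eta}x$, the definitions give
\begin{equation}\label{eq:grid}
\tilde N_{n,a}\le N_{n,a}\le(1+\eta)\tilde N_{n,a}\qquad\text{and}\qquad k\le k_\eta(m_k).
\end{equation}

\begin{lemma}\label{lem:privacy}
An algorithm that sees the rewards only through the GPE is $\eps$-global DP, for rewards in $[0,1]$.
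\end{lemma}

\noindent\textbf{Recommendation and Stopping Rules.}
Let $B_n\in\argmax_a\tilde\mu_{n,a}$. The algorithm stops and recommends $B_n$ at the first round $n>K$ such that
\begin{equation}\label{eq:stop}
W_{B_n,a}(\tilde\mu_n,\tilde N_n)>H(k_{n,B_n},k_{n,a})\qquad\text{for all }a\ne B_n .
\end{equation}
To define the threshold $H$, let
\[
g(j,A)=j\big(1+\log(1+A/j)\big),
\]
which is increasing in $j>0$ and in $A\ge0$. For $x\ge1$, let $\overline W_{-1}(x)$ be the solution $y\ge1$ of $y-\log y=x$. Since $0\le\log y\le y/2$, we have
\begin{equation}\label{eq:lambert}
x\le\overline W_{-1}(x)\le x+\log(2x).
\end{equation}
Fix $s>1$, and let $\zeta$ be the Riemann zeta function. The threshold of \citet{jourdan2025} is a sum of two terms, one for each arm:
\begin{align*}
H_2(k,l)&=c(m_k)+c(m_l),\\
c(m)&=\overline W_{-1}\Big(\log\frac{K\zeta(s)k_\eta(m)^s}{\delta}+3-\log2\Big)-3+\log2+g\big(k_\eta(m),2\eps m\big).
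\end{align*}
We also introduce a threshold that treats the two arms together:
\[
H_1(k,l)=\log\frac{K\,k(k+1)\,l(l+1)}{\delta}+g\big(k+l+1,\eps(m_k+m_l)\big).
\]
The subscript $q$ of $H_q$ is the coefficient of $\log(1/\delta)$.

\begin{theorem}\label{thm:correct}
For every sampling rule, the stopping rule~\eqref{eq:stop} with $H=H_2$ or $H=H_1$ is $\delta$-correct.
\end{theorem}

\noindent\textbf{Concentration Results.}
For $H_2$, this is the correctness statement of \citet[Theorem 6]{jourdan2025}. Both cases follow from the next lemma. Let $\Gamma_j$ be a sum of $j$ independent exponential variables of mean $1$. We write $D\preceq\Gamma_j$ if $\bP(D>y)\le\bP(\Gamma_j>y)$ for all $y$.

\begin{lemma}\label{lem:gamma}
\emph{(a)} The variables $D^\pm_{k,a}=m_k\,d^\pm_\eps(\theta_{k,a},\mu_a)$ satisfy $D^\pm_{k,a}\le\eps m_k$ and $D^\pm_{k,a}\preceq\Gamma_{k+1}$.

\noindent\emph{(b)} Let $A\ge0$ and $j\ge1$. If $D\le A$ and $D\preceq\Gamma_{j+1}$, then $\bP(D>x+g(j,A))\le e^{-x}$ for all $x\ge0$.
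\end{lemma}

\noindent\textbf{Proof Idea.}
By the Lipschitz property, each Laplace variable $Y$ adds at most $\eps|Y|$ to $D^\pm_{k,a}$, and $\eps|Y|$ is exponential with mean $1$. By~\eqref{eq:chernoff}, the rewards contribute at most one more exponential variable. See Appendix~\ref{app:conc}.

\section{Top Two Sampling Rule}\label{sec:sample}

Fix $\beta\in(0,1)$. The algorithm DP-TT combines the GPE, the stopping rule~\eqref{eq:stop} with $H=H_2$, and the following sampling rule. At round $n>K$, the \emph{leader} is $B_n$ and the \emph{challenger} is
\[
C_n\in\argmin_{a\ne B_n}\{W_{B_n,a}(\tilde\mu_n,N_n)+\log N_{n,a}\}.
\]
Suppose that round $n$ is the $\ell$-th round led by $B_n$. The algorithm pulls $B_n$ if this arm was pulled at most $\beta\ell$ times in the earlier rounds that it led. Otherwise it pulls $C_n$. Ties may be broken in any way that uses the rewards only through the GPE.

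\medskip\noindent\textbf{Upper Bound on the Expected Sample Complexity.}
The first part of the next statement is the main theorem of \citet[Theorem 7]{jourdan2025}.

\begin{theorem}\label{thm:main}
Let $\eps,\eta>0$, $\delta,\beta\in(0,1)$ and $s>1$. DP-TT is $\eps$-global DP and $\delta$-correct. On every instance $\mu\in(0,1)^K$ with distinct means,
\[
\limsup_{\delta\to0}\frac{\bE_\mu[\tau]}{\log(1/\delta)}\le2(1+\eta)\Tb .
\]
More generally, with the threshold $H_q$ for $q\in\{1,2\}$, the algorithm is $\eps$-global DP and $\delta$-correct. On the same instances, for $L=\log(1/\delta)\ge2$,
\begin{equation}\label{eq:main}
\bE_\mu[\tau]\le q(1+\eta)\Tb\,L+\cO\big(\sqrt{L\log L}\big),
\end{equation}
where the implied constant depends only on $(\mu,\eps,\eta,\beta,s)$.
\end{theorem}

By Lemma~\ref{lem:time}, the leading constant for $(\eta,\beta)=(1,1/2)$ is at most $8\Ts$ with $H_2$, and at most $4\Ts$ with $H_1$.

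\medskip\noindent\textbf{A Pathwise Inequality.}
The sampling rule does not depend on $\delta$, and for the analysis we let it run forever. For $T>K$, we measure the estimation error by
\[
\xi_T=K+\log T+\eps\max_{K<n\le T}\sum_aN_{n,a}\,|\tilde\mu_{n,a}-\mu_a| .
\]

\begin{lemma}\label{lem:path}
Let $\mu$ have distinct means. There is a constant $M$, depending only on $(\mu,\eps,\beta)$, such that on every sample path and for every $T>K$,
\[
\min_{a\ne B_T}W_{B_T,a}(\tilde\mu_T,N_T)\ \ge\ \frac{T}{\Tb}-M\xi_T .
\]
\end{lemma}

In $\xi_T$, the error on each arm is weighted by its count, so a rarely pulled arm contributes little even if it is badly estimated. As a result, $\xi_T=\cO(\sqrt{T\log T})$ with high probability under \emph{any} sampling rule. This is why we need no preliminary guarantee on exploration. Lemma~\ref{lem:path} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:upper}.

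\medskip\noindent\textbf{Comparison with \citet{jourdan2025}.}
Their analysis first shows, by an induction on sets of under-sampled arms, that all counts exceed $\sqrt{n/K}$ after an integrable random time. It then shows that $N_n/(n-1)$ converges to the $\beta$-optimal allocation. This step uses the uniqueness of that allocation, the equality of the costs at the optimum, and continuity results obtained from Berge's theorem. Our proof uses none of these facts. On the concentration side, Lemma~\ref{lem:gamma} replaces their convolution inequality, their tail bounds for Laplace sums, and their modified divergences and costs.

\medskip\noindent\textbf{Comparison with \citet{jourdan2023} and \citet{nguyen2026}.}
These are the closest analyses, and both are non-private. Like \citet{jourdan2023}, we look at the last pull of an over-sampled arm. Their finite-time bound loses a factor $2$ because this pull may come early. We show that, for DP-TT, it falls within $\cO(\xi_T)$ rounds of $T$.

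For the randomized non-private version of the sampling rule, \citet{nguyen2026} prove an inequality of the same shape as Lemma~\ref{lem:path}, and a remainder of the same order as in~\eqref{eq:main}. Their inequality applies after a stabilization time, from which the leader stays correct and its share of the pulls stays near $\beta$. To bound the mean of that time, they add forced exploration or invoke the exploration result of \citet{jourdan2022}. Lemma~\ref{lem:path} holds from the start, because we count the rounds with a wrong leader instead of bounding the time of the last one.

\section{Conclusion}

The guarantees of DP-TT follow from elementary properties of $d_\eps$, the Chernoff--Hoeffding bound, and a counting argument. With the threshold $H_1$ and $\beta=1/2$, the gap to the lower bound is at most $2(1+\eta)$. The remaining factor $2$ comes from fixing $\beta$, and it would be interesting to extend Lemma~\ref{lem:path} to adaptive choices of $\beta$. Like the original theorem, our upper bound assumes distinct means. Beyond the uniqueness of the best arm, we use this assumption once, to count the rounds with a wrong leader.

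\appendix

\section{Outline}

Appendix~\ref{app:related} reviews related work. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}, and Appendix~\ref{app:privacy} proves Lemma~\ref{lem:privacy}. Appendix~\ref{app:conc} proves Lemma~\ref{lem:gamma} and Theorem~\ref{thm:correct}. Appendix~\ref{app:cost} proves Lemmas~\ref{lem:div}--\ref{lem:time}, and relies on no other appendix. Appendix~\ref{app:upper} proves Lemma~\ref{lem:path} and Theorem~\ref{thm:main}.

\section{Related Work}\label{app:related}

\textbf{DP in Bandits.}
\citet{sajed2019} gave a private elimination algorithm, and \citet{azize2023,azize2026} gave lower bounds and Top Two algorithms for private BAI. The divergence $d_\eps$ comes from the work of \citet{azize2025} on regret, which also uses geometric batches without forgetting and proves a Chernoff-type bound for them. The algorithm, the characteristic times and the threshold $H_2$ are due to \citet{jourdan2025}. \citet{chen2026} study the fixed-budget problem, and also use that the private cost is $\eps$-Lipschitz in the weights.

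\medskip\noindent\textbf{Lower Bounds.}
Appendix~\ref{app:lower} is the coupling argument of \citet{jourdan2025}, written as a change of measure in the style of \citet{kaufmann2016}. \citet{jacobsen2026} use a similar coupling for private tests of simple hypotheses.

\medskip\noindent\textbf{Concentration.}
It is classical that an infimal convolution with $\eps|\cdot|$ is $\eps$-Lipschitz. Without privacy, comparing the KL deviations of several arms with exponential variables is an idea found in \citet{magureanu2014}. Lemma~\ref{lem:gamma} combines these two observations.

\medskip\noindent\textbf{Top Two Algorithms.}
This family, and the factor $2$ for $\beta=1/2$ in Lemma~\ref{lem:time}, go back to \citet{russo2016}. The usual fixed-confidence analysis is due to \citet{qin2017}, \citet{shang2020} and \citet{jourdan2022}. It shows that the leader or the challenger is under-sampled as long as exploration is incomplete. Step~1 in Appendix~\ref{app:upper} is a variant of this idea. The last-pull argument of Step~3 was used by \citet{locatelli2016}, and was brought to Top Two algorithms by \citet{jourdan2023}, who also introduced the tracking rule.

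\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\bE_\mu[\tau]<\infty$. Fix an instance $\lambda$ in which arm $1$ is suboptimal. Let $z_a$ attain the minimum defining $d_\eps(\mu_a,\lambda_a)$. It lies between $\mu_a$ and $\lambda_a$, hence in $(0,1)$.

Using independent uniform variables $U_t$ on $[0,1]$, generate the reward of round $t$ as $R_t=\indi{U_t\le\mu_{a_t}}$. Set also $R'_t=\indi{U_t\le z_{a_t}}$, which the algorithm does not see. Let $\gamma_a$ be the law of $(R_t,R'_t)$ given $a_t=a$, and let $p_u$ be the mass function of $\mathrm{Ber}(u)$. Define
\[
\Lambda=\sum_{t<\tau}\bigg(\eps\,\indi{R_t\ne R'_t}+\log\frac{p_{z_{a_t}}(R'_t)}{p_{\lambda_{a_t}}(R'_t)}\bigg).
\]
The summands are bounded. Given the past and the decision to pull arm $a$ at round $t$, the $t$-th summand has mean $\eps|\mu_a-z_a|+\kl(z_a,\lambda_a)=d_\eps(\mu_a,\lambda_a)$. As $\bE_\mu[\tau]<\infty$, Fubini's theorem gives
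\[
\bE_\mu[\Lambda]=\sum_a\bE_\mu[N_{\tau,a}]\,d_\eps(\mu_a,\lambda_a).
\]

Fix an output $o=(T+1,\tilde a,a_1,\dots,a_T)$. For $r,r'\in\{0,1\}^T$, applying the DP inequality once for each differing entry gives $e^{-\eps\|r-r'\|_1}\pi(o\mid r)\le\pi(o\mid r')$. The second marginal of $\gamma_a$ is $p_{z_a}$, so
\begin{align*}
\bE_\mu\big[e^{-\Lambda}\indi{\text{output}=o}\big]
&=\sum_{r,r'}\pi(o\mid r)\,e^{-\eps\|r-r'\|_1}\prod_{t\le T}\gamma_{a_t}(r_t,r'_t)\frac{p_{\lambda_{a_t}}(r'_t)}{p_{z_{a_t}}(r'_t)}\\
&\le\sum_{r'}\pi(o\mid r')\prod_{t\le T}p_{\lambda_{a_t}}(r'_t)=\bP_\lambda(\text{output}=o).
\end{align*}
Let $f=\log(1/\delta)\indi{\tilde a=1}$. Multiplying by $e^f$, summing over $o$ and using $\delta$-correctness under $\lambda$, we get
\[
\bE_\mu[e^{f-\Lambda}]\le\delta^{-1}\bP_\lambda(\tau<\infty,\ \tilde a=1)+1\le2 .
\]
Jensen's inequality and $\delta$-correctness under $\mu$ now give
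\[
\bE_\mu[\Lambda]\ge\bE_\mu[f]-\log2\ge(1-\delta)\log(1/\delta)-\log2\ge\log(1/(3\delta)),
\]
because $\delta\log(1/\delta)\le1/e<\log(3/2)$. Taking the infimum over $\lambda$, Lemma~\ref{lem:time} and the homogeneity of $F$ yield $\log(1/(3\delta))\le F(\bE_\mu[N_\tau])\le\bE_\mu[\tau]/\Ts$.
\end{proof}

\section{Privacy Analysis}\label{app:privacy}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Condition on all the randomness of the algorithm other than the Laplace variables, and fix an output $o$. Batch $(k,a)$ consists of the pulls of arm $a$ numbered $m_{k-1}+1,\dots,m_k$, where $m_0=0$. The actions listed in $o$ determine which batches are complete at the stopping round, and which rounds belong to each. Let $S(r)$ be the vector of the sums of the rewards $r$ over these batches, and let $Y$ be the vector of the corresponding Laplace variables.

As long as the run agrees with $o$, each decision is a function of $S(r)+Y$. Hence the output is $o$ if and only if $S(r)+Y$ belongs to a set that does not depend on $r$. The batches are disjoint, so changing one reward moves $S(r)$ by at most $1$ in $\ell_1$ norm. The density of $Y$ is proportional to $e^{-\eps\|y\|_1}$. Therefore, the probability of $o$ changes by a factor at most $e^\eps$. Averaging over the conditioned randomness concludes.
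\end{proof}

\section{Concentration Results}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
(a) The bound $D^\pm_{k,a}\le\eps m_k$ follows from Lemma~\ref{lem:div}(b). Let $\hat\mu$ be the average of the first $m_k$ rewards of arm $a$. Since $\hat\mu\in[0,1]$, clipping does not increase the distance to $\hat\mu$, so $m_k|\theta_{k,a}-\hat\mu|\le\sum_{j\le k}|Y_{j,a}|$. By Lemma~\ref{lem:div}(a,b),
\[
D^-_{k,a}\ \le\ m_k\,\kl(\hat\mu,\mu_a)\indi{\hat\mu>\mu_a}+\sum_{j\le k}\eps|Y_{j,a}| .
\]
The $k+1$ terms on the right are independent, and each $\eps|Y_{j,a}|$ is exponential with mean $1$. The first term exceeds $y\ge0$ with probability at most $e^{-y}$. To see this, apply~\eqref{eq:chernoff} to the smallest possible value of $\hat\mu$ for which it exceeds $y$, if there is one. Stochastic domination is preserved by independent sums, so $D^-_{k,a}\preceq\Gamma_{k+1}$. The case of $D^+_{k,a}$ is symmetric.

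(b) Let $y=x+g(j,A)$. If $y\ge A$, then $\bP(D>y)=0$. Otherwise,
\[
\bP(D>y)\le\bP(\Gamma_{j+1}>y)=e^{-y}\sum_{i=0}^j\frac{y^i}{i!}
\le e^{-y}\Big(1+\frac Aj\Big)^j\sum_{i=0}^j\frac{j^i}{i!}\le e^{-y+g(j,A)}=e^{-x}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Suppose that the algorithm stops at round $n$ and recommends a suboptimal arm $a$. Let $k=k_{n,a}$ and $l=k_{n,1}$. Since $\mu_a<\mu_1$, the stopping rule and Lemma~\ref{lem:cost}(c) give
\begin{equation}\label{eq:error}
H(k,l)<W_{a,1}(\tilde\mu_n,\tilde N_n)\le D^-_{k,a}+D^+_{l,1}.
\end{equation}

\emph{Threshold $H_2$.} By~\eqref{eq:error}, either $D^-_{k,a}>c(m_k)$ or $D^+_{l,1}>c(m_l)$. By~\eqref{eq:grid}, \eqref{eq:lambert} and the monotonicity of $g$,
\[
c(m_j)\ge\log\big(K\zeta(s)j^s/\delta\big)+g(j,\eps m_j)\qquad\text{for all }j\ge1 .
\]
Each arm is involved with a single sign. By Lemma~\ref{lem:gamma} and a union bound over arms and phases, the error probability is at most $K\sum_{j\ge1}\delta/(K\zeta(s)j^s)=\delta$.

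\emph{Threshold $H_1$.} For fixed $(a,k,l)$ with $a\ne1$, the variables $D^-_{k,a}$ and $D^+_{l,1}$ are independent. By Lemma~\ref{lem:gamma}(a), their sum is at most $\eps(m_k+m_l)$ and is dominated by $\Gamma_{k+l+2}$. By Lemma~\ref{lem:gamma}(b), it exceeds $H_1(k,l)$ with probability at most $\delta/(K\,k(k+1)\,l(l+1))$. The sum of these bounds over $(a,k,l)$ is less than $\delta$.
\end{proof}

\section{Divergence, Transportation Cost and Characteristic Time}\label{app:cost}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
The minima are attained, by lower semicontinuity. We treat $d^-_\eps$. The claims on $d^+_\eps$ follow from $d^+_\eps(x,u)=d^-_\eps(1-x,1-u)$.

(a) If $x\le u$, then $z=u$ gives $d^-_\eps(x,u)=0$. If $x>u$, projecting $z$ on $[u,x]$ increases neither the objective of $d^-_\eps$ nor that of $d_\eps$, and the two objectives agree on $[u,x]$. Finally, the objective of $d_\eps$ vanishes if and only if $x=z=u$.

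(b) The upper bounds come from $z=u$ and $z=x$. For each $z$ with $\kl(z,u)<\infty$, the objective is $\eps$-Lipschitz in $x$. Hence so is the minimum.

(c) The objective is jointly convex in $(z,u)$, so its minimum over $z$ is convex in $u$. Being finite, it is continuous on $(0,1)$. It is non-negative and vanishes at $u=1$, so it is non-increasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
(a) The map is an infimum of linear forms with coefficients in $[0,\eps]$, which gives the four properties. If $w_b=0$, take $u=1$.

(b) By Lemma~\ref{lem:div}(b), the inequality holds for the objective in~\eqref{eq:W} at each $u$.

(c) Take $u=\lambda_a$ in~\eqref{eq:W}, and use $d^+_\eps(x_b,\lambda_a)\le d^+_\eps(x_b,\lambda_b)$. For the second claim, take $\lambda=x$.

(d) Let $w_b>0$, and let $\phi(u)$ be the objective in~\eqref{eq:W}. By Lemma~\ref{lem:div}, $\phi$ is non-increasing on $[0,x_b]$, continuous on $[x_b,x_a]$, and non-decreasing on $[x_a,1]$. Hence it has a minimizer $u^\star\in[x_b,x_a]$. For small $t>0$, convexity and Lemma~\ref{lem:div}(b) give
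\[
\phi(x_b+t)-\phi(x_b)\le-\,t\,\frac{w_a\,d^-_\eps(x_a,x_b)}{x_a-x_b}+w_b\,\kl(x_b,x_b+t)<0,
\]
because $d^-_\eps(x_a,x_b)>0$ and $\kl(x_b,x_b+t)=\cO(t^2)$. Thus $u^\star>x_b$, and so $d^+_\eps(x_b,u^\star)>0$. Decreasing $w_b$ strictly decreases the objective at $u^\star$, and hence the infimum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
If $\lambda\in\Alt(\mu)$, then $\lambda_1\le\lambda_a$ for some $a\ne1$. Lemmas~\ref{lem:cost}(c) and~\ref{lem:div}(a) give $F(w)\le W_{1,a}(\mu,w)\le\sum_bw_bd_\eps(\mu_b,\lambda_b)$.

Conversely, fix $a\ne1$. As in the previous proof, the infimum defining $W_{1,a}(\mu,w)$ is attained at some $u\in[\mu_a,\mu_1]$. Let $\lambda$ agree with $\mu$, except that $\lambda_1=u$ and $\lambda_a=u+t$ for a small $t>0$. Then arm $1$ is suboptimal in $\lambda$, and $\sum_bw_bd_\eps(\mu_b,\lambda_b)\to W_{1,a}(\mu,w)$ as $t\to0$. This proves the identity, for both sets of alternatives, and gives $\Ts^{-1}=\max_{\triangle_K}F$.

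Finally, let $w$ maximize $F$ on $\triangle_K$. Set $w'_1=1/2$ and $w'_a=w_a/2+w_1/(2(K-1))$ for $a\ne1$. Then $w'\in\triangle_K$ and $w'\ge w/2$, so $F(w')\ge F(w)/2$.
\end{proof}

\section{Upper Bound on the Expected Sample Complexity}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:path}}

Fix a sample path and $T>K$. Write $\xi=\xi_T$, $v=1/\Tb$ and $V_{a,b}(n)=W_{a,b}(\mu,N_n)$. In this proof, $\cO(\xi)$ denotes a quantity whose absolute value is at most $\xi$ times a constant depending only on $(\mu,\eps,\beta)$. Since $\xi\ge K$, this includes all such constants.

Let $K<n\le T$. By Lemma~\ref{lem:cost}(b),
\begin{equation}\label{eq:close}
|W_{a,b}(\tilde\mu_n,N_n)-V_{a,b}(n)|\le\xi-\log T\qquad\text{for all }a\ne b .
\end{equation}
The leader has the largest estimate, so $W_{a,B_n}(\tilde\mu_n,N_n)=0$ by Lemma~\ref{lem:cost}(c). The challenger minimizes $W_{B_n,a}(\tilde\mu_n,N_n)$ up to a penalty in $[0,\log T]$. Therefore, for all $a\ne B_n$,
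\begin{align}
V_{a,B_n}(n)&\le\xi,\label{eq:leader}\\
V_{B_n,C_n}(n)&\le V_{B_n,a}(n)+2\xi.\label{eq:chall}
\end{align}
Let $\sigma_\ell$ be the number of pulls of an arm during the first $\ell$ rounds that it leads. Then $\sigma_1=1$ and $\sigma_\ell=\sigma_{\ell-1}+\indi{\sigma_{\ell-1}\le\beta\ell}$, so $\sigma_\ell=\lfloor\beta\ell\rfloor+1$ by induction. Hence, for all $\ell\ge0$,
\begin{equation}\label{eq:track}
\beta\ell\le\sigma_\ell\le\beta\ell+1 .
\end{equation}

\medskip\noindent\textbf{Step 1: Arm $1$ leads in all but $\cO(\xi)$ rounds.}
Let $\kappa=\min\{W_{a,b}(\mu,(1,\dots,1)):\mu_a>\mu_b\}$, which is positive by Lemma~\ref{lem:cost}(d). Suppose that $b\ne1$ leads round $n\le T$. Since $V_{b,1}(n)=0$, inequality~\eqref{eq:chall} gives $V_{b,C_n}(n)\le2\xi$. Inequality~\eqref{eq:leader} gives $V_{C_n,b}(n)\le\xi$. The arms $b$ and $C_n$ have different means, so by Lemma~\ref{lem:cost}(a) one of these two costs is at least $\kappa\min\{N_{n,b},N_{n,C_n}\}$. Thus
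\[
\min\{N_{n,b},N_{n,C_n}\}\le Q,\qquad\text{where } Q=2\xi/\kappa .
\]
Let $\ell$ be the number of rounds up to $T$ that $b$ leads. After the first $\lceil Q/\beta\rceil$ of them, the count of $b$ exceeds $Q$, by~\eqref{eq:track} and the initial pull. In each later one, the challenger therefore has count at most $Q$. An arm is pulled at most $Q$ times while its count lies in $[1,Q]$, so at most $KQ$ of these later rounds pull the challenger. On the other hand, by~\eqref{eq:track}, at least $(1-\beta)\ell-1$ of the $\ell$ rounds pull the challenger. Hence
\[
(1-\beta)\ell-1\le\lceil Q/\beta\rceil+KQ,
\]
and $\ell=\cO(\xi)$. Summing over $b\ne1$ and adding the $K$ initial rounds proves the claim. Applying~\eqref{eq:track} to arm $1$, we deduce that
\begin{equation}\label{eq:best}
N_{n,1}=\beta n+\cO(\xi)\qquad\text{for }K<n\le T .
\end{equation}

\medskip\noindent\textbf{Step 2: An upper bound on $F(N_n)$.}
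The coordinates of $N_n$ sum to $n-1$. By~\eqref{eq:best}, $N_n$ is within $\ell_1$ distance $\cO(\xi)$ of a vector $nw'$ with $w'\in\triangle_K$ and $w'_1=\beta$. Since $F$ is homogeneous and Lipschitz, and $F(w')\le v$,
\begin{equation}\label{eq:ceiling}
F(N_n)\le vn+\cO(\xi)\qquad\text{for }K<n\le T .
\end{equation}

\medskip\noindent\textbf{Step 3: A matching lower bound at round $T$.}
We show that
\begin{equation}\label{eq:floor}
F(N_T)\ge vT-\cO(\xi).
\end{equation}
Fix, once and for all, some $w\in\triangle_K$ with $w_1=\beta$ and $F(w)=v$. As $v>0$, all the $w_a$ are positive by Lemma~\ref{lem:cost}(a). By~\eqref{eq:best}, $\sum_{a\ne1}(N_{T,a}-w_aT)=\cO(\xi)$, so some arm $a\ne1$ has $N_{T,a}\ge w_aT-\cO(\xi)$.

Let $n<T$ be the last round in which arm $1$ leads and arm $a$ is pulled. If there is none, Step~1 gives $N_{T,a}=\cO(\xi)$, so $T=\cO(\xi)$ and~\eqref{eq:floor} holds because $F\ge0$. Otherwise, Step~1 shows that $a$ is pulled only $\cO(\xi)$ times from round $n$ to round $T$. Thus
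\begin{equation}\label{eq:last}
n\ge N_{n,a}\ge w_aT-\cO(\xi).
\end{equation}
Let $G(x,y)$ be the value of $W_{1,a}(\mu,\cdot)$ with weight $x$ on arm $1$ and weight $y$ on arm $a$. By~\eqref{eq:best}, \eqref{eq:last} and Lemma~\ref{lem:cost}(a), and then by~\eqref{eq:chall} with $(B_n,C_n)=(1,a)$,
\begin{equation}\label{eq:Gup}
G(\beta n,w_aT)\le V_{1,a}(n)+\cO(\xi)\le F(N_n)+\cO(\xi).
\end{equation}
Let $\rho_a=G(\beta,2w_a)-G(\beta,w_a)$, which is a positive constant by Lemma~\ref{lem:cost}(d). With $h=\min\{n,T-n\}$, we have coordinatewise
\[
(\beta n,\,w_aT)\ \ge\ (n-h)\,(\beta,w_a)+h\,(\beta,2w_a).
\]
The function $G$ is non-decreasing, superadditive and homogeneous, and $G(\beta,w_a)\ge v$. Hence
\begin{equation}\label{eq:Glow}
G(\beta n,w_aT)\ge vn+\rho_ah .
\end{equation}
Combining~\eqref{eq:Glow}, \eqref{eq:Gup} and~\eqref{eq:ceiling} gives $h=\cO(\xi)$. If $h=n$, then~\eqref{eq:last} gives $T=\cO(\xi)$. So $T-n=\cO(\xi)$, whichever term attains the minimum in $h$. Finally, the monotonicity of $F$, \eqref{eq:Gup} and~\eqref{eq:Glow} give
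\[
F(N_T)\ge F(N_n)\ge vn-\cO(\xi)\ge vT-\cO(\xi).
\]

\medskip\noindent\textbf{Step 4: Back to the empirical costs.}
In view of~\eqref{eq:floor}, it suffices to show that
\[
\min_{a\ne B_T}W_{B_T,a}(\tilde\mu_T,N_T)\ge F(N_T)-\xi .
\]
If $B_T=1$, this follows from~\eqref{eq:close}. If $B_T\ne1$, then $F(N_T)\le V_{1,B_T}(T)\le\xi$ by~\eqref{eq:leader}, so the right-hand side is non-positive. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Privacy is Lemma~\ref{lem:privacy}, and correctness is Theorem~\ref{thm:correct}. It remains to prove~\eqref{eq:main}, whose case $q=2$ implies the asymptotic bound. Implied constants may now depend on $(\mu,\eps,\eta,\beta,s)$, but not on $\delta$ or $T$.

For $T>K$, let $\cG_T$ be the event that, for every arm $a$ and every $k$ with $m_k\le T$,
\[
\Big|\sum_{i\le m_k}(X_{i,a}-\mu_a)\Big|\le\sqrt{T\log T}\qquad\text{and}\qquad\eps|Y_{k,a}|\le2\log T .
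\]
There are at most $k_\eta(T)$ such values of $k$. By~\eqref{eq:chernoff} and the Laplace tail, $\bP_\mu(\cG_T^c)\le3Kk_\eta(T)/T^2$, which is summable in $T$. On $\cG_T$, for $K<n\le T$, inequality~\eqref{eq:grid} gives
\[
N_{n,a}|\tilde\mu_{n,a}-\mu_a|\le(1+\eta)\Big(\sqrt{T\log T}+\frac{2}{\eps}k_\eta(T)\log T\Big).
\]
Hence $\xi_T=\cO(\sqrt{T\log T})$ on $\cG_T$.

Suppose that $\cG_T$ holds and $\tau>T$. Then~\eqref{eq:stop} fails at round $T$ for some $a\ne B_T$. By~\eqref{eq:grid} and~\eqref{eq:lambert}, the threshold at that round is at most $qL+\cO(\log L+\log^2T)$. Using Lemma~\ref{lem:path}, and then $N_T\le(1+\eta)\tilde N_T$ with Lemma~\ref{lem:cost}(a), we get
\[
\frac{T}{\Tb}-M\xi_T\le(1+\eta)\,W_{B_T,a}(\tilde\mu_T,\tilde N_T)\le q(1+\eta)L+\cO(\log L+\log^2T).
\]
Therefore $T\le q(1+\eta)\Tb L+\cO(\log L+\sqrt{T\log T})$. This inequality forces $T=\cO(L)$. Substituting back gives $T\le T_\delta$ for a deterministic integer $T_\delta\ge K$ with
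\[
T_\delta=q(1+\eta)\Tb\,L+\cO\big(\sqrt{L\log L}\big).
\]
Thus $\{\tau>T\}\subseteq\cG_T^c$ for every $T>T_\delta$, and
\[
\bE_\mu[\tau]=\sum_{T\ge0}\bP_\mu(\tau>T)\le T_\delta+1+\sum_{T>K}\bP_\mu(\cG_T^c)=T_\delta+\cO(1).
\]
This proves~\eqref{eq:main}. \qed

\end{document}
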